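\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\HR}{\mathrm{HR}}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\title{Memory Budgets for Determinacy in Stochastic Games
with Non-negative Total Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Br\'azdil, Ku\v{c}era and Novotn\'y proved that countable turn-based
stochastic games with non-negative total reward are determined for
history-dependent strategies, but not for memoryless ones. We strengthen both
statements. Give each vertex $v$ a budget of $m(v)$ memory modes. If all values
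are finite and $m$ tends to infinity, \emph{however slowly}, then the maximizer
has deterministic strategies that respect the budget, use no clock, and are
$\eps$-optimal in all vertices at once. Hence the game is determined for
strategies with a clock and this budget. The same holds for arbitrary games if
the vertices of infinite value are exempt from the budget. Conversely, every
budget that does not tend to infinity fails for some game with finite values.
We also construct a single game, with finite but unbounded values, which is not
determined for strategies with a clock and $g(t)$ modes at time $t$,
\emph{however fast} the integer-valued function $g$ grows.
\end{abstract}

\section{Introduction}

A turn-based stochastic game is played on a directed graph whose vertices are
divided among a maximizer~$\Box$, a minimizer~$\Diamond$, and chance. Games
generated by counters, stacks or channels have infinitely many vertices, and a
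vertex may have infinitely many successors. We study the \emph{total
accumulated reward} objective, where the payoff of a run is the sum of the
non-negative rewards of its vertices. It includes reachability and expected
termination time.

A game is \emph{determined} for a type $T$ of strategies if its lower and upper
values agree when both players are confined to~$T$. For unrestricted strategies
and bounded Borel payoffs, determinacy is due to Martin~\cite{Martin} and to
Maitra and Sudderth~\cite{MS}. Total reward is unbounded, and was treated by
Br\'azdil, Ku\v{c}era and Novotn\'y~\cite{BKN}. Their main theorem has two
parts: (a)~all countable games are determined for history-dependent strategies,
randomized or deterministic, with the same value; (b)~determinacy fails for
memoryless strategies, already for reachability. They asked whether
Player~$\Box$ needs memory to approach the value.

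Determinacy for unrestricted strategies has since been extended to concurrent
games with non-negative total reward, under finiteness assumptions on the
actions~\cite{FPS}, and to Blackwell games with Borel payoffs bounded on one
side~\cite{AFPSS}. The question about memory was answered by Kiefer, Mayr,
Shirmohammadi and Totzke~\cite{KMST}, whose work is the closest to ours. They
found a reachability game in which Player~$\Box$ can win almost surely, but can
guarantee nothing with a clock (step counter) and finitely many private memory
modes. They also proved that one bit suffices for reachability under
restrictions on the branching of Player~$\Diamond$. Without such restrictions,
we know of no earlier upper bound that improves on the history-dependent
strategies of~\cite{BKN}.

To say how much memory is needed when no constant suffices, one has to let the
number of modes vary. It may depend on the elapsed time, as in the work
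on finite mean-payoff games~\cite{HIN}, or on the current vertex. We settle
both versions for total-reward games with finite values.

\textbf{Our contribution:} Call a budget of $m(v)$ modes at vertex $v$
\emph{divergent} if, for every $k$, only finitely many vertices have
$m(v)\le k$. We prove the following.
\begin{itemize}
\item Part~(a) remains true for strategies with a clock and \emph{any}
  divergent budget that leaves the vertices of infinite value unrestricted.
  Player~$\Box$ needs neither the clock nor randomization. For instance, in a
  reachability game with vertices $v_1,v_2,\ldots$, listed in any order, he can
  play $\eps$-optimally from all vertices with $1+\log^* n$ modes at~$v_n$. The
  rule that updates his memory depends only on the budget, and not on the
  transitions, probabilities, rewards, or~$\eps$.
\item For total reward, part~(b) remains true for strategies with a clock and
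  \emph{any} finite number $g(t)$ of private, randomly updated modes at
  time~$t$. One game with finite but unbounded values works for all~$g$.
\item A budget on a countably infinite vertex set yields determinacy (with a
  clock) of all games with finite values on that set \emph{if and only if} it
  is divergent.
\end{itemize}
The upper bound for Player~$\Box$ also carries over to the lower value of
concurrent games, where he uses mixed actions (Corollary~\ref{cor:conc}).

Like~\cite{BKN}, we iterate a Bellman operator transfinitely. The strategy
of~\cite{BKN} keeps track of an ordinal. Ours stores a finite set of integers,
in the spirit of the appearance records of Gurevich and Harrington~\cite{GH}.
We split fixed points into layers as in Beki\'c's principle~\cite{Bekic}, and
we force progress inside a finite layer by strict inequalities, an idea of
Everett~\cite{Everett}. The counterexample uses Ramsey's theorem to make a
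strategy treat many finite sets alike, a device familiar from Yao~\cite{Yao}.

\section{Preliminaries}

We write $\Nset=\{1,2,\ldots\}$ and $\Nset_0=\Nset\cup\{0\}$. Vectors are
compared componentwise, and a constant added to a vector is added to each
component. For $\eps>0$, put $c\ominus\eps=c-\eps$ if $c<\infty$, and
$\infty\ominus\eps=1/\eps$.

\begin{definition}
A \emph{game} $G$ consists of a finite or countably infinite set $V$ of
vertices, partitioned into $V_\Box$, $V_\Diamond$ and $V_\bigcirc$; a relation
$\to$ in which every vertex has a successor; a positive distribution $\Prob(v)$
on the successors of each $v\in V_\bigcirc$; and a reward function
$r\colon V\to[0,\infty)$.
\end{definition}
A \emph{run} is an infinite path $\omega=\omega(0),\omega(1),\ldots$, and
$\Acc(\omega)=\sum_{i\geq0}r(\omega(i))$. A \emph{sink} is a vertex of
reward~$0$ whose only successor is itself.

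\paragraph{\bfseries Strategies.}
An HR strategy of Player~$\odot\in\{\Box,\Diamond\}$ maps each finite path
ending in $V_\odot$ to a distribution on the successors of its last vertex. It
is HD if these distributions are Dirac, and MD if in addition they depend only
on the last vertex. The strategies of type $T$ of Player~$\odot$ form the set
$T_\odot$. Expectation under strategies $\sigma,\pi$ from $v$ is denoted by
$\Exp_v^{\sigma,\pi}$.

\paragraph{\bfseries Memory budgets.}
A \emph{budget} is a function $b\colon\Nset_0\times V\to\Nset\cup\{\infty\}$.
The \emph{modes} available in $v$ at time $t$ are the integers
$0\le a<b(t,v)$. A strategy of type $\HR[b]$ for Player~$\odot$ specifies a
distribution of the initial mode for each initial vertex and, for each time
$t$, vertex $v$ and available mode $a$,
\begin{itemize}
\item a distribution on the successors of $v$, if $v\in V_\odot$;
\item for each transition $v\to u$, a distribution on the modes available in
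  $u$ at time $t+1$.
\end{itemize}
The opponent sees the vertices but not the modes. Conditioning on the path so
far gives an HR strategy that induces the same distribution of runs against
every opponent, and we identify the two. The strategy has type $\HD[b]$ if all
the listed distributions are Dirac. It is \emph{clock-free} if none of them
depends on~$t$. Note that $\MD\subseteq\HD[b]\subseteq\HR[b]$, and that an
$\HD[1]$ strategy uses only the clock and the current vertex.

A \emph{vertex budget} has the form $b(t,v)=m(v)$, where
$m\colon V\to\Nset\cup\{\infty\}$. It is \emph{divergent} if
$\{v: m(v)\le k\}$ is finite for each $k\in\Nset$. A \emph{time budget} has the
form $b(t,v)=g(t)$, where $g\colon\Nset_0\to\Nset$.

\paragraph{\bfseries Determinacy, optimal strategies.}
If
\[
 \sup_{\sigma\in T_\Box}\,\inf_{\pi\in T_\Diamond}\Exp_v^{\sigma,\pi}[\Acc]
 \;=\;
 \inf_{\pi\in T_\Diamond}\,\sup_{\sigma\in T_\Box}\Exp_v^{\sigma,\pi}[\Acc],
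\]
the common number is the \emph{$T$-value} of $v$. The left side never exceeds
the right side. A game is \emph{$T$-determined} if all its vertices have a
$T$-value. The HR-value is called the \emph{value} and is written $\val(v)$.

A strategy $\sigma$ of Player~$\Box$ \emph{secures} $c$ from $v$ if the
expected payoff is at least $c$ against every $\pi\in\HR_\Diamond$. It is
\emph{$\eps$-optimal} in $v$ if it secures $\val(v)\ominus\eps$. A strategy
$\pi$ of Player~$\Diamond$ is $\eps$-optimal in $v$ if
$\Exp_v^{\sigma,\pi}[\Acc]\le\val(v)+\eps$ for all $\sigma\in\HR_\Box$.
The Bellman operator on $[0,\infty]^V$ is
\[
 L(x)_v=r(v)+\begin{cases}
  \sup_{v\to u}x_u & \text{if } v\in V_\Box,\\
  \inf_{v\to u}x_u & \text{if } v\in V_\Diamond,\\
  \sum_{v\to u}\Prob(v)(u)\,x_u & \text{if } v\in V_\bigcirc.
 \end{cases}
\]
We use the following results from \cite[Section~3]{BKN}.

\begin{fact}\label{fact}
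In every game, each vertex has a value, and $\val$ is the least fixed point
of~$L$. For every $\eps>0$, Player~$\Box$ has an HD strategy that is
$\eps$-optimal in all vertices.
\end{fact}
By the Knaster--Tarski theorem, $\val$ is also the least $x$ with $L(x)\le x$.

\section{Results}

Our main theorem is the following. The case $m\equiv\infty$ of its first part
is the determinacy theorem of~\cite{BKN}.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[a)] Let $G$ be a game, and let $m$ be a divergent vertex budget with
 $m(v)=\infty$ whenever $\val(v)=\infty$. Then $G$ is $\HD[m]$-determined and
 $\HR[m]$-determined, and both values equal $\val$. More precisely, for every
 $\eps>0$, Player~$\Box$ has a clock-free $\HD[m]$ strategy and
 Player~$\Diamond$ has an $\HD[1]$ strategy, both $\eps$-optimal in all
 vertices.
\item[b)] There are a game $G^*$ with finite values and a vertex $s$ of $G^*$
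 such that, for every time budget $g$ and every type $T$ with
 $\MD\subseteq T\subseteq\HR[g]$,
 \[
 \sup_{\sigma\in T_\Box}\,\inf_{\pi\in T_\Diamond}\Exp_s^{\sigma,\pi}[\Acc]=0
 \qquad\text{and}\qquad
 \inf_{\pi\in T_\Diamond}\,\sup_{\sigma\in T_\Box}\Exp_s^{\sigma,\pi}[\Acc]=1.
 \]
\end{itemize}
\end{theorem}

Together, the two parts identify the vertex budgets that guarantee determinacy.

\begin{theorem}\label{thm:char}
For a vertex budget $m$ on a countably infinite set $V$, the following are
equivalent:
\begin{enumerate}
\item $m$ is divergent;
\item every game on $V$ with finite values is $\HD[m]$-determined;
\item every game on $V$ with finite values is $\HR[m]$-determined.
\end{enumerate}
\end{theorem}
\begin{proof}
Item~1 implies the others by Theorem~\ref{thm:main}(a). If $m$ is not
divergent, it is bounded by some $c\in\Nset$ on an infinite set $U$. Place a
copy of $G^*$ on $U$ and make all other vertices sinks. Plays from $s$ stay in
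$U$, so Theorem~\ref{thm:main}(b) with $g\equiv c$ refutes Items~2 and~3.\qed
\end{proof}

Two features of Theorem~\ref{thm:main}(a) cannot be dropped. The first is the
exemption of vertices of infinite value. Let Player~$\Diamond$ start by picking
$n\in\Nset$, after which chance moves to a vertex $u\in V_\Box$ with
probability $2^{-n}$ and to a sink otherwise. In $u$, Player~$\Box$ picks any
positive integer reward, and the play then enters a sink. The vertex $u$ can be
visited only at time~$2$. If $m(u)<\infty$, an $\HD[m]$ strategy therefore
picks from finitely many rewards. The lower $\HD[m]$-value of the initial
vertex is $0$, and the upper one is~$\infty$.

The second is the clock of Player~$\Diamond$ (see also~\cite{BKN,KMST}). Let
him pick $n\in\Nset$ in a vertex~$u$. With probability $2^{-n}$ the play
collects reward~$1$ and enters a sink, and otherwise it returns to $u$. Then
$\val(u)=0$. With no clock and finitely many modes in $u$, his risk per visit
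is bounded away from zero, and the expected payoff is~$1$.

\medskip
We turn to the proof of Theorem~\ref{thm:main}(a). Fix a game $G$, a set
$C\subseteq V$ of vertices of finite value, called \emph{checkpoints}, and a
labelling $\lambda\colon C\to\Nset_0$ whose \emph{layers}
$C_k=\lambda^{-1}(k)$ are finite. We write $C_{<k}$, $C_{\le k}$, and so on,
for unions of layers. The main case to keep in mind is $C=V$.

\begin{definition}
The \emph{record} of a finite path is computed by starting from $S=\emptyset$
and performing the update
\[
   S\ :=\ \{j\in S: j<\lambda(u)\}\cup\{\lambda(u)\}
\]
at each occurrence of a checkpoint $u$. A \emph{record strategy} is an HD
strategy of Player~$\Box$ whose choice depends only on the record of the path
and on its suffix from the last checkpoint on (the whole path, if it contains
no checkpoint).
\end{definition}

\begin{proposition}\label{prop:record}
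For every $\eps>0$, some record strategy is $\eps$-optimal in all vertices.
\end{proposition}

This implies Theorem~\ref{thm:main}(a) as follows. Put
$C=\{v:m(v)<\infty\}$ and $\lambda(v)=\lfloor\log_2m(v)\rfloor$. The layers are
finite because $m$ is divergent. Use as a mode the record together with the
suffix. This pair is updated deterministically and without a clock. In a
checkpoint $v$, the suffix is just $v$ and the record has maximum $\lambda(v)$,
so at most $2^{\lambda(v)}\le m(v)$ modes occur. In the other vertices,
countably many occur. Thus record strategies are clock-free $\HD[m]$
strategies.

For Player~$\Diamond$ we take the strategy of~\cite{BKN}: in $v$ at time $t$,
move to some $u$ with $r(v)+\val(u)\le\val(v)+\eps2^{-t-1}$. Since
$L(\val)=\val$, the expectation of $\sum_{i<t}r(\omega(i))+\val(\omega(t))$
grows by at most $\eps2^{-t-1}$ from $t$ to $t+1$, whatever Player~$\Box$ does.
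By monotone convergence, this $\HD[1]$ strategy is $\eps$-optimal everywhere.
So for $T\in\{\HD[m],\HR[m]\}$, the lower $T$-value is at least $\val$ and the
upper one is at most $\val$, as required.

Proposition~\ref{prop:record} rests on three lemmas, which are proved in the
appendix. For a stopping time $\theta$ and a vector $x$, let
\[
 \Pay(\theta,x)=\sum_{i<\theta}r(\omega(i))+x_{\omega(\theta)},
\]
where the last term is $0$ if $\theta=\infty$. Let $\tau$ be the first time
$i\ge1$ with $\omega(i)\in C$. For $x\in[0,\infty)^C$, form a game $G_x$ by
redirecting every transition into a checkpoint $u$ to a fresh vertex of reward
$x_u$, followed by a sink. For plays starting in $V$, total reward in $G_x$
corresponds to $\Pay(\tau,x)$ in $G$. Let $R(x)_v$ be the value of $v\in V$ in
$G_x$. (If $C=V$, then $R(x)=L(x)$.) Let $K$ be the restriction of $\val$
to~$C$.

\begin{lemma}\label{lem:round}
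Let $x,x'\in[0,\infty)^C$ and $c\ge0$.
\begin{enumerate}
\item If $x\le x'+c$, then $R(x)\le R(x')+c$.
\item $R(K)=\val$. If $R(x)\le x$ on $C$, then $K\le x$.
\end{enumerate}
\end{lemma}

A \emph{$k$-boundary} is a vector $z$ on $C_{<k}$ with $0\le z\le K$. For each
ordinal $\alpha$, define a vector $X_k^\alpha(z)$ on $C$. It equals $z$ on
$C_{<k}$, and on $C_{\ge k}$ it is given by
\[
 X_k^0(z)=0,\qquad X_k^{\alpha+1}(z)=R(X_k^\alpha(z)),\qquad
 X_k^\alpha(z)=\sup_{\beta<\alpha}X_k^\beta(z)\ \text{ for limit }\alpha .
\]
By Lemma~\ref{lem:round}, these vectors are non-decreasing in $\alpha$ and
bounded by $K$. In particular, all their components are finite. Let $\theta_k$
be the first time $i\ge0$ with $\omega(i)\in C_{<k}$, and put
\[
 \Gamma_k^\sigma(z)_v=\inf_{\pi\in\HR_\Diamond}
     \Exp_v^{\sigma,\pi}[\Pay(\theta_k,z)]\qquad(v\in C).
\]
We prove two statements simultaneously.
\begin{description}
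\item[$A(\alpha)$:] For every $k$, every $k$-boundary $z$ and every $\eps>0$,
 some record strategy $\sigma$ satisfies
 $\Gamma_k^\sigma(z)\ge X_k^\alpha(z)-\eps$ on the layer $C_k$.
\item[$B(\alpha)$:] The same, with the inequality holding on all of $C$.
\end{description}

\begin{lemma}\label{lem:glue}
$A(\alpha)$ implies $B(\alpha)$.
\end{lemma}

\begin{lemma}\label{lem:step}
$B(\alpha)$ implies $A(\alpha+1)$.
\end{lemma}

\begin{proof}[of Proposition~\ref{prop:record}]
$A(0)$ holds because payoffs are non-negative. Let $\alpha$ be a limit ordinal.
As $C_k$ is finite, some $\beta<\alpha$ satisfies
$X_k^\beta(z)\ge X_k^\alpha(z)-\eps/2$ on $C_k$. Hence $A(\alpha)$ follows from
the statements $A(\beta)$ for $\beta<\alpha$. By Lemmas~\ref{lem:glue}
and~\ref{lem:step}, transfinite induction gives $A(\alpha)$ and $B(\alpha)$ for
all~$\alpha$.

Now take $k=0$. The boundary is empty and $\Pay(\theta_0,z)=\Acc$. The
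non-decreasing sequence $X_0^\alpha$ stabilizes at a vector $x\le K$ with
$R(x)=x$ on $C$, and $x=K$ by Lemma~\ref{lem:round}. So for every $\delta>0$,
some record strategy secures $\val(v)-\delta$ from every checkpoint~$v$. On
paths that contain no checkpoint, let it follow an HD strategy that is
$\delta$-optimal in all vertices of $G_K$ (Fact~\ref{fact}). At the first
checkpoint, the record is the same as if the play had begun there. Since
$R(K)=\val$, the strategy secures $(\val(v)\ominus\delta)-\delta$ from every
$v\notin C$. Taking $\delta=\min(\eps,1)/2$ completes the proof.\qed
\end{proof}

Next we prove Theorem~\ref{thm:main}(b). For a finite set $A\subset\Nset$ and
$d\in A$, the \emph{rank} $\rk_A(d)$ is the number of elements of $A$ smaller
than $d$. Note that $\rk_A(d)<d$. The game $G^*$ has a sink and the following
vertices.
\begin{itemize}
\item The vertex $s\in V_\Diamond$, whose successors are the singletons
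 $\{d\}$, $d\in\Nset$.
\item Every non-empty finite set $A\subset\Nset$. It belongs to Player~$\Box$,
 who picks $d\in A$ and moves to the pair $(\rk_A(d),d)$.
\item Every pair $(i,d)$ of integers with $0\le i<d$. It belongs to
 Player~$\Diamond$. He may \emph{pay}, by moving to $p_i$. He may also
 \emph{offer} a finite set $B\ni d$ with $\rk_B(d)>i$, by moving to $(i,d,B)$.
\item The stochastic vertices $(i,d,B)$ just mentioned. They lead to $B$ with
 probability $2^{i-\rk_B(d)}$, and to the sink otherwise.
\item Stochastic vertices $p_i$, $i\in\Nset_0$, which lead to the sink.
\end{itemize}
The reward of $p_i$ is $2^i$, and all other rewards are $0$. If
Player~$\Box$ keeps picking the same number, its rank increases until
Player~$\Diamond$ has to pay. With few modes, he cannot find that number again
in a large offered set.

The MD strategy that always pays shows that all values in $G^*$ are finite, and
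it keeps the payoff from $s$ at~$1$. Theorem~\ref{thm:main}(b) is therefore a
consequence of the next lemma.

\begin{lemma}\label{lem:counter}
Let $\eps>0$. In the game $G^*$,
\begin{itemize}
\item[(a)] for every $\pi\in\HR_\Diamond$ there is $\sigma\in\MD_\Box$ with
 $\Exp_s^{\sigma,\pi}[\Acc]\ge1-\eps$;
\item[(b)] for every time budget $g$ and every $\sigma\in\HR[g]_\Box$ there is
 $\pi\in\MD_\Diamond$ with $\Exp_s^{\sigma,\pi}[\Acc]\le\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $D$ so that, with probability at least $1-\eps$, the first move of
$\pi$ leads to $\{d\}$ with $d\le D$. Let $\sigma$ pick the largest element not
exceeding $D$, or the least element if there is none. We claim that $\sigma$
secures $2^i$ from each $(i,d)$ with $d\le D$. We use downward induction on
$i<D$. Paying yields $2^i$. Suppose that a set $B$ is offered, with
$j=\rk_B(d)>i$. If $B$ is reached, $\sigma$ picks some $d'$ with
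$d\le d'\le D$, whose rank is some $i'\ge j$. By induction, the expected payoff
of the offer is at least $2^{i-j}2^{i'}\ge2^i$. The case $i=0$ of the claim
gives~(a).

(b) Put $N_0=1$ and, for $n\ge1$,
\[
 \delta_n=\eps\,2^{-n-N_{n-1}},\qquad
 N_n=N_{n-1}+\lceil 2g(3n+1)/\delta_n\rceil .
\]
For a set $A$ of size $N_n$, let $\mu_{A,a}(\ell)$ be the probability that
$\sigma$ picks the element of rank $\ell$ when it is in $A$ at time $3n+1$ in
mode~$a$. For $0\le j<N_n$, put
\[
 \varphi_A(j)=\sum_{a<g(3n+1)}\ \sum_{\ell\le j}\mu_{A,a}(\ell)\,2^{\ell-j}.
\]
Summing geometric series gives $\sum_j\varphi_A(j)\le2g(3n+1)$. We can thus
choose $j(A)$ with
\[
 N_{n-1}\le j(A)<N_n\qquad\text{and}\qquad\varphi_A(j(A))\le\delta_n .
\]
Ramsey's theorem~\cite{Ramsey} states that every finite colouring of the
$N$-element subsets of an infinite set is constant on the $N$-element subsets
of some infinite subset. Applying it repeatedly, we obtain infinite sets
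$\Nset\supseteq H_1\supseteq H_2\supseteq\cdots$ and numbers $j_n$ such that
$j(A)=j_n$ for all $A\subset H_n$ of size $N_n$.

Choose finite sets in the order $P_1,Q_0,P_2,Q_1,P_3,Q_2,\ldots$, each lying
above all the earlier ones, so that $|Q_0|=1$ and, for $n\ge1$,
\[
 P_n\cup Q_{n-1}\subset H_n,\qquad |P_n|=j_n,\qquad |Q_n|=N_n-j_n-1 .
\]
For $d\in Q_{n-1}$, the set $A_n(d)=P_n\cup\{d\}\cup Q_n$ is an $N_n$-element
subset of $H_n$ in which $d$ has rank $j_n$. The MD strategy $\pi$ moves from
$s$ to the singleton $Q_0$. In $(i,d)$ it offers $A_n(d)$ if $d\in Q_{n-1}$ and
$i<j_n$ for some (necessarily unique) $n$. In all other pairs it pays.

Say that \emph{stage $n$ starts} if at time $3n-1$ the play is in a pair
$(i,d)$ with $d\in Q_{n-1}$ and $i<N_{n-1}$. Stage~$1$ always starts. If stage
$n$ starts, then $i<j_n$. So at time $3n+1$ the play is in $A=A_n(d)$ with
probability $2^{i-j_n}$, and in the sink otherwise. Suppose that Player~$\Box$
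picks the element of rank $\ell$ in $A$. If $\ell>j_n$, this element is in
$Q_n$, and stage $n+1$ starts. If $\ell\le j_n$, it is either in $P_n$, or it
is $d$ with rank $j_n$, and in both cases $\pi$ pays $2^\ell$. Whatever the
distribution of the mode in $A$, the conditional expected payment in stage $n$
is thus at most
\[
 2^{i-j_n}\max_a\sum_{\ell\le j_n}\mu_{A,a}(\ell)\,2^\ell
 \ \le\ 2^i\varphi_A(j_n)\ \le\ 2^{N_{n-1}}\delta_n\ =\ \eps2^{-n}.
\]
No other reward is collected, and summing over $n\ge1$ gives~(b).\qed
\end{proof}

Replacing $p_i$ by a chain of $2^i$ vertices of reward~$1$ gives the same
result with rewards in $\{0,1\}$. The values remain unbounded, so this is not a
reachability game.

Finally, consider a \emph{concurrent} game. It has countably many states, each
with a non-negative reward and a non-empty countable action set for each
player. The players choose their actions simultaneously, the actions are then
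revealed, and they determine the distribution of the next state. The
\emph{lower value} $\underline{\val}(q)$ is the supremum of the expected total
rewards that Player~$\Box$ can secure from the state~$q$.

\begin{corollary}\label{cor:conc}
In a concurrent game, let $m$ be a divergent budget on the states with
$m(q)=\infty$ whenever $\underline{\val}(q)=\infty$. For every $\eps>0$,
Player~$\Box$ has a clock-free strategy, with mixed actions, deterministic
memory updates and at most $m(q)$ modes in each state $q$, that secures
$\underline{\val}(q)\ominus\eps$ from every~$q$.
\end{corollary}
\begin{proof}
For each $q$ and $n\in\Nset$, fix a strategy securing
$\underline{\val}(q)\ominus(1/n)$ from $q$. Together these strategies use a
countable set $\mathcal D$ of mixed actions. Form a turn-based game in which,
at each state, Player~$\Box$ announces a mixed action from $\mathcal D$
available there, Player~$\Diamond$ picks an action, and chance draws the action
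of Player~$\Box$ and then the next state. The added vertices have reward~$0$.

The HD strategies of Player~$\Box$ in this game correspond to his strategies in
the concurrent game that use only $\mathcal D$. Corresponding strategies secure
the same amounts, because the announcement is a function of the past and so
tells the opponent nothing new. By Fact~\ref{fact} and the choice of
$\mathcal D$, each state $q$ has value $\underline{\val}(q)$. Now apply
Proposition~\ref{prop:record} with $C=\{q:m(q)<\infty\}$ and
$\lambda=\lfloor\log_2m\rfloor$.\qed
\end{proof}

\section{Conclusions}

For countable total-reward games with finite values and players who have a
clock, a vertex budget guarantees determinacy exactly when it is divergent, and
no time budget guarantees it. Vertices of infinite value have to be exempt from
the budget when strategies are deterministic. We do not know whether the
exemption is also needed for $\HR[m]$-determinacy, where a clock and
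randomization are both available.

\newpage
\appendix
\begin{center}{\Large\bfseries Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:round}}

Item~1 holds because $\Pay(\tau,x)\le\Pay(\tau,x')+c$ on every run.

For Item~2, write $[x,y]$ for the vector that equals $x$ on $C$ and $y$ on
$V\setminus C$. By Fact~\ref{fact} applied to $G_x$, the vector $R(x)$ is the
least $y\in[0,\infty]^V$ with $L([x,y])\le y$, and it satisfies this with
equality. Since $[K,\val]=\val$, we get $R(K)\le\val$.

Suppose that $R(x)\le x$ on $C$. Then $L([x,R(x)])=R(x)\le[x,R(x)]$, and hence
$\val\le[x,R(x)]$. Restricting to $C$ gives $K\le x$, and applying $L$ gives
$\val\le R(x)$. The latter applies to $x=K$, so $R(K)=\val$.\qed

\section{Proof of Lemma~\ref{lem:glue}}

We begin with three observations, which are also used in the next section.

\paragraph{Comparing iterates.}
For $k$-boundaries $z,z'$ and $c\ge0$, transfinite induction and
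Lemma~\ref{lem:round}(1) give
\begin{equation}\label{eq:lip}
 z\le z'+c\quad\Longrightarrow\quad X_k^\alpha(z)\le X_k^\alpha(z')+c .
\end{equation}
For a $k$-boundary $z$ and a $j$-boundary $z'$ with $j\ge k$, we have
\begin{equation}\label{eq:cmp}
 X_k^\alpha(z)\le z'\text{ on }C_{<j}\quad\Longrightarrow\quad
 X_k^\alpha(z)\le X_j^\alpha(z').
\end{equation}
Indeed, $X_k^\beta(z)\le X_j^\beta(z')$ for all $\beta\le\alpha$, by induction
on $\beta$. On $C_{<j}$ this follows from
$X_k^\beta(z)\le X_k^\alpha(z)\le z'$. On $C_{\ge j}$ both sides obey the same
monotone recursion.

\paragraph{Plans and restarts.}
A \emph{plan} at a checkpoint $v$ is an HD strategy for plays from $v$ up to
time~$\tau$. On plays starting in $C$, a record strategy amounts to an
arbitrary assignment of a plan at $v$ to each pair $(S,v)$ with
$\max S=\lambda(v)$. Plans that we leave unspecified are chosen arbitrarily.
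The minimum of the record is the least label seen so far. When the play visits
a checkpoint $u$ whose label is at most all earlier labels, the record becomes
$\{\lambda(u)\}$. The strategy then \emph{restarts}: it continues as in a play
that begins in~$u$.

\paragraph{Conditioning.}
Let $\theta\le\theta'$ be stopping times and let $c\ge0$. Suppose that, after
every path that stops at time $\theta$ in a vertex $u$, the continuation of
$\sigma$ secures $x_u-c$ for the remaining part of $\Pay(\theta',x')$. Then,
for every $\pi$,
\begin{equation}\label{eq:cond}
 \Exp_v^{\sigma,\pi}[\Pay(\theta',x')]\ \ge\
 \Exp_v^{\sigma,\pi}[\Pay(\theta,x)]-c .
\end{equation}
To see this, condition on the path up to time $\theta$. The continuation of
$\pi$ is again an HR strategy, and the two payoffs agree when $\theta=\infty$.

\medskip
Now assume $A(\alpha)$, fix $k$, $z$ and $\eps$, and put $x=X_k^\alpha(z)$. For
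$j\ge k$, let $z^j$ be the restriction of $x$ to $C_{<j}$. It is a
$j$-boundary, and $X_j^\alpha(z^j)\ge x$ by~\eqref{eq:cmp}. So $A(\alpha)$
provides a record strategy $\sigma_j$ with
\[
 \Gamma_j^{\sigma_j}(z^j)\ \ge\ x-\eps2^{-j-1}\qquad\text{on }C_j .
\]
Let $\sigma$ use the plan of $\sigma_j$ at $(S,v)$ whenever $\min S=j\ge k$. We
show by induction on $j\in\Nset_0$ that
\[
 \Gamma_k^\sigma(z)\ \ge\ x-\eps(1-2^{-j-1})\qquad\text{on }C_j .
\]
For $j<k$, both $\Gamma_k^\sigma(z)$ and $x$ equal $z$ on $C_j$. Let $j\ge k$
and $v\in C_j$. In a play from $v$, the strategies $\sigma$ and $\sigma_j$
agree until time $\theta_j\le\theta_k$. If this time is finite, the play is
then in some $u\in C_{<j}$ and $\sigma$ restarts. By induction, it secures
$x_u-\eps(1-2^{-j})$ from there. Hence~\eqref{eq:cond} gives
\[
 \Gamma_k^\sigma(z)_v\ \ge\ \Gamma_j^{\sigma_j}(z^j)_v-\eps(1-2^{-j})
 \ \ge\ x_v-\eps(1-2^{-j-1}).
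\]
This completes the induction and proves $B(\alpha)$.\qed

\section{Proof of Lemma~\ref{lem:step}}

Assume $B(\alpha)$ and fix $k$, $z$ and $\eps$. We may suppose that
$C_k\neq\emptyset$. Let $Y$ be the set of vectors $y$ on $C_k$ with
$0\le y\le K$. For $y\in Y$, the combined vector $(z,y)$ is a
$(k+1)$-boundary. Define
\[
 \Phi(y)_v=R\bigl(X_{k+1}^\alpha(z,y)\bigr)_v\qquad(v\in C_k).
\]
By Lemma~\ref{lem:round} and~\eqref{eq:lip}, $\Phi$ is a monotone continuous
map from $Y$ to $Y$. Call $y\in Y$ \emph{strict} if $y_v<\Phi(y)_v$ whenever
$y_v>0$. We show that some strict vector is large enough, and then that every
strict vector can be secured.

\paragraph{Step 1: some strict $y$ satisfies $y\ge X_k^{\alpha+1}(z)-\eps$ on
$C_k$.}
The zero vector is strict, and by monotonicity so is the componentwise maximum
of two strict vectors. As $C_k$ is finite, the supremum $y^*\in Y$ of all
strict vectors is therefore a limit of strict vectors.

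Let $y$ be strict, so that $y\le\Phi(y)$, and put $y'=(y+\Phi(y))/2$. Then
$y\le y'\in Y$. If $y'_v>0$, then $y_v<\Phi(y)_v$, whether or not $y_v=0$, and
so $y'_v<\Phi(y)_v\le\Phi(y')_v$. Thus $y'$ is strict, which gives
$(y+\Phi(y))/2\le y^*$. Letting $y$ tend to $y^*$, we obtain
$\Phi(y^*)\le y^*$.

We claim that $X_k^\beta(z)\le y^*$ on $C_k$ for all $\beta\le\alpha+1$. The
zero and limit cases of the induction are immediate. If the claim holds for
some $\beta\le\alpha$, then~\eqref{eq:cmp} gives
\[
 X_k^\beta(z)\ \le\ X_{k+1}^\beta(z,y^*)\ \le\ X_{k+1}^\alpha(z,y^*).
\]
Applying $R$, we get $X_k^{\beta+1}(z)\le\Phi(y^*)\le y^*$ on $C_k$. This
proves the claim, so any strict $y\ge y^*-\eps$ is as required.

\paragraph{Step 2: for every strict $y$, some record strategy $\sigma$
satisfies $\Gamma_k^\sigma(z)\ge y$ on $C_k$.}
As $C_k$ is finite, there is $\eta>0$ such that $\Phi(y)_v\ge y_v+3\eta$
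whenever $y_v>0$. Put $x=X_{k+1}^\alpha(z,y)$. By $B(\alpha)$, there is a
record strategy $\sigma'$ with $\Gamma_{k+1}^{\sigma'}(z,y)\ge x-\eta$ on~$C$.
Define $\sigma$ as follows.
\begin{itemize}
\item At $(\{k\},v)$, use a plan that is $\eta$-optimal in the vertex $v$ of
 $G_x$. It exists by Fact~\ref{fact}. Since $R(x)_v=\Phi(y)_v$ is finite, it
 secures $\Phi(y)_v-\eta$ for $\Pay(\tau,x)$.
\item At $(\{k\}\cup S,u)$, where $S\neq\emptyset$ and $\min S>k$, use the plan
 of $\sigma'$ at $(S,u)$.
\end{itemize}
Consider a play from $v\in C_k$, and let $\rho\ge\tau$ be the first time
$i\ge1$ with $\omega(i)\in C_{\le k}$. Suppose that $\tau$ is finite and
$\omega(\tau)=u$. If $u\in C_{\le k}$, then $\rho=\tau$ and $x_u=(z,y)_u$.
Otherwise, from time $\tau$ until just before time $\rho$, the record consists
of $k$ and the record of the path from time $\tau$ on. During this period
$\sigma$ acts as $\sigma'$ started in $u$, and so it secures $x_u-\eta$.
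By~\eqref{eq:cond}, every $\pi$ satisfies
\begin{equation}\label{eq:return}
 \Exp_v^{\sigma,\pi}[\Pay(\rho,(z,y))]\ \ge\ \Phi(y)_v-2\eta .
\end{equation}

Write $\gamma=\Gamma_k^\sigma(z)$, and suppose that
$\Delta=\max_{u\in C_k}(y_u-\gamma_u)$ is positive. Let $v$ attain the maximum.
Then $y_v>0$ and $\gamma_v$ is finite. If $\rho$ is finite, then at time $\rho$
the play from $v$ either stops in $C_{<k}$ with the payoff given by $z$, or is
in some $u\in C_k$, where $\sigma$ restarts and secures
$\gamma_u\ge y_u-\Delta$. Combining \eqref{eq:cond} and~\eqref{eq:return}, we
obtain
\[
 \gamma_v\ \ge\ \Phi(y)_v-2\eta-\Delta\ \ge\ y_v+\eta-\Delta
 \ =\ \gamma_v+\eta ,
\]
which is impossible. Hence $\gamma\ge y$ on $C_k$.

\medskip
The two steps together prove $A(\alpha+1)$.\qed

\end{document}
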